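# Learning Gaussian Graphical Models via Canonical Correlation Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaturvedi and Scarlett (AISTATS, 2020) recover a Gaussian graphical model on $p$ nodes in time $O(mp^2)$, using a number of samples $m$ that is cubic in $\log p$ and quadratic in a condition-number parameter. We remove the conditioning from the sample complexity. Our algorithm repeatedly merges sets of variables with large canonical correlation. It recovers every graph of degree at most $d$ and normalized edge strength at least $\kappa$ from $m=O((d^2+\kappa^{-2})\log p)$ samples, which is optimal when $\kappa d=O(1)$. The condition number affects only the runtime. For fixed $d$ and $\kappa$, the expected runtime remains $O(mp^2)$ for condition numbers up to a small power of $p$. It is polynomial, with exponent independent of $d$, for condition numbers up to $p^{O(1/d)}$. An extension tolerates a few much larger eigenvalues.

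## 1 Introduction

The conditional independence graph of a Gaussian vector is the support of its inverse covariance matrix, and *graphical model selection* is the task of recovering this graph from independent samples. Exhaustive search does so with a number of samples depending only on the dimension $p$, the degree $d$ and the edge strength $\kappa$. The standard fast algorithms need more samples as the covariance becomes ill-conditioned.

One such algorithm is that of Chaturvedi and Scarlett [2020], which adapts the multiplicative weights method of Klivans and Meka [2017]. Their main theorem gives error probability $\delta$ with

$$m=O\Big(\frac{\lambda^4\nu_{\max}^2\theta_{\max}^2}{\kappa^4}\log^3\frac p\delta\Big) \tag{1}$$

samples. Here $\lambda$ is an $\ell_1$ bound and $\nu_{\max}\theta_{\max}$ measures conditioning (see Section 2). A single pair of variables with partial correlation $1-p^{-c}$ forces $\nu_{\max}\theta_{\max}\ge p^c/2$, which makes (1) polynomial in $p$.

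In this paper, we show that conditioning can be paid for in computation instead of samples, and that over a polynomially large range the extra computation is negligible. See Section 1.2 and Theorem 7.

### 1.1 Related Work

**Learning Gaussian graphical models.** Every algorithm needs $\Omega(\kappa^{-2}\log p)$ samples [Wang et al., 2010]. The graphical Lasso uses $O((d^2+\kappa^{-2})\log p)$ samples under incoherence and bounded-norm assumptions [Ravikumar et al., 2011]. The guarantees for ACLIME [Cai et al., 2016] and for greedy selection [Johnson et al., 2012] depend on eigenvalue or norm bounds.

Without such assumptions, $O(d\kappa^{-2}\log p)$ samples suffice in time $p^{O(d)}$ [Misra et al., 2020]. Efficient algorithms are known for attractive and walk-summable models [Kelner et al., 2020]. Shen et al. [2026] list matching the information-theoretic sample complexity in polynomial time, for general models, as open.

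**Ill-conditioned sparse regression.** The rescaled Lasso [Kelner et al., 2024] learns a $d$-sparse predictor from $O((\alpha d^2+h)\log p)$ samples when the rescaled covariance lies between $I$ and $\alpha I$ plus a matrix of rank $h$. That paper also gives low-degree evidence that polynomial-time graph recovery needs nearly $d^2$ samples, even for constant $\kappa$.

Closest to our goal is Kelner et al. [2023, Thm. 3.2]. For constant sparsity and condition number up to a small power of $p$, they prove that a small dictionary of features exists that correlates with every sparse predictor. They give no efficient construction, and ask whether sample-efficient and computationally efficient learning is possible in this range. We answer the graphical model version of this question, with unknown covariance.

**Techniques we build on.** Searching over connected sets of a thresholded Gram matrix is the idea of graphlet screening [Jin et al., 2014]. In our setting that graph is too fine to be estimated by thresholding the sample covariance, so it appears only in the analysis. Bühlmann et al. [2013] cluster variables by canonical correlation into a single partition. We instead keep all overlapping merges up to size $d+1$. Our final edge statistic is the bias correction of Liu [2013].

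### 1.2 Contributions

- We obtain the sample complexity $O((d^2+\kappa^{-2})\log\frac p\delta)$ with no conditioning assumption (Theorem 7). In the parameters of (1), it is at most
$$O\Big(\min\Big\{\frac{\lambda^4}{\kappa^4},\ \frac{\lambda^2\nu_{\max}\theta_{\max}}{\kappa^2}\Big\}\log\frac p\delta\Big). \tag{2}$$
- The runtime adapts to the unknown condition number. To our knowledge, this is the first algorithm for general bounded-degree models that uses $O(\log p)$ samples and fixed polynomial time while the condition number grows as a power of $p$.
- A few outlying eigenvalues can be removed from the runtime, at a sample cost polylogarithmic in $\nu_{\max}\theta_{\max}$ (Theorem 9).

The sample bound improves on (1) throughout its range, but the runtime bound does not. When many eigenvalues are very large, our algorithm may be as slow as exhaustive search.

## 2 Problem Statement

We observe $m$ independent samples of $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$. Let $\Theta=\Sigma^{-1}=[\theta_{ij}]$. The graph $G$ joins $i\ne j$ when $\theta_{ij}\ne0$, and $N[i]$ denotes node $i$ together with its neighbors. We seek an estimate $\hat G$ with $\mathbb P(\hat G\ne G)\le\delta$, where $0<\delta<1/2$. Runtime counts operations on real numbers.

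**Definitions and assumptions.** The algorithm is given $1\le d<p$ and $0<\kappa\le1$ such that all degrees are at most $d$ and
$$|\theta_{ij}|\ge\kappa\sqrt{\theta_{ii}\theta_{jj}}\quad\text{for every edge }(i,j).$$
These are our only assumptions. The parameters in (1) are an upper bound $\lambda$ on $\max_i\sum_{j\ne i}|\theta_{ij}|/\theta_{ii}$, together with $\theta_{\max}=\max_i\theta_{ii}$ and $\nu_{\max}=\max_i\Sigma_{ii}$.

Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of the normalized covariance $[\sqrt{\theta_{ii}\theta_{jj}}\,\Sigma_{ij}]$. Then
$$1\le\alpha_1\le\theta_{\max}\|\Sigma\|\le\|\Theta\|\,\|\Sigma\|,$$
so $\alpha_1$ is at most the condition number of $\Sigma$. Throughout, we set
$$s=d+1,\qquad \tau=\frac16\min\Big\{\frac1d,\kappa\Big\},\qquad n=\Big\lceil C_0\tau^{-2}\log\frac p\delta\Big\rceil,$$
where $C_0$ is a sufficiently large absolute constant. We write $M_U$ for the principal submatrix of $M$ indexed by $U$.

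## 3 Overview of the Algorithm

For disjoint sets $A,B\subseteq[p]$, the *canonical correlation* $\rho(A,B)$ is the largest correlation between a linear form in $X_A$ and a linear form in $X_B$. Its empirical version $\hat\rho(A,B)$ uses the uncentered sample covariance $\hat\Sigma$ of $n$ samples. Equivalently, $\hat\rho(A,B)$ is the cosine of the smallest angle between the spans of the two sets of data columns in $\mathbb R^n$.

We have $\hat\rho(A,B)<\tau$ exactly when $\begin{pmatrix}\tau\hat\Sigma_{AA}&\hat\Sigma_{AB}\\ \hat\Sigma_{BA}&\tau\hat\Sigma_{BB}\end{pmatrix}$ is positive definite. For $|A\cup B|\le s$, this can be tested in time $O(s^3)$.

> **Algorithm 1 (Merging).** Input: $\hat\Sigma$.
>
> 1. Let $\mathcal F_1$ consist of all singletons.
> 2. For $u=2,\dots,s$, let $\mathcal F_u$ consist of all unions $A\cup B$ of disjoint sets $A\in\mathcal F_a$ and $B\in\mathcal F_{u-a}$, with $1\le a<u$ and $\hat\rho(A,B)\ge\tau$.
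> 3. Return $\mathcal F=\bigcup_u\mathcal F_u$.

> **Algorithm 2 (Graph selection).** Input: sample covariances $\hat\Sigma,\hat\Sigma'$ of two independent batches of $n$ samples.
>
> 1. Compute $\mathcal F$ from $\hat\Sigma$.
> 2. For each $i$, let $b^i$ minimize $b^\top\hat\Sigma b$ over vectors $b$ with $b_i=1$ that are supported in a member of $\mathcal F$.
> 3. With $c_{ij}=(b^i)^\top\hat\Sigma'b^j$, set
> $$\hat r_{ij}=\frac{c_{ii}b^j_i+c_{jj}b^i_j-c_{ij}}{\sqrt{c_{ii}c_{jj}}}.$$
> 4. Join $i\ne j$ if $|\hat r_{ij}|\ge\kappa/2$.

A neighbor of $i$ may be almost uncorrelated with every other single member of $N[i]$. However, we show that in every partition of $N[i]$, some two parts have canonical correlation at least $2\tau$. Merging therefore assembles $N[i]$ using only correlations that are easy to detect. Conditioning determines only how many other sets are assembled along the way.

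Both covariance matrices can be accumulated in one pass, at cost $O(p^2)$ per sample.

## 4 Analysis and Sample Complexity

Rescaling the coordinates by positive constants changes neither $\mathcal F$ nor $\hat r_{ij}$. Except in Corollary 8, we therefore assume that $\theta_{ii}=1$ for all $i$. The eigenvalues of $\Sigma$ are then $\alpha_1,\dots,\alpha_p$.

### 4.1 Preliminary Results

**Lemma 1.**

1. The variable $\eta_i=\sum_j\theta_{ij}X_j$ has variance $1$ and satisfies $\operatorname{Cov}(\eta_i,X_j)=\mathbf 1\{i=j\}$. Moreover, $\Sigma\succeq I/s$.
2. [Davidson and Szarek, 2001] Let $W$ be an $N\times a$ standard Gaussian matrix and let $t\ge 0$. Each of the events $\|W\|>\sqrt N+\sqrt a+t$ and $\min_{\|v\|=1}\|Wv\|<\sqrt N-\sqrt a-t$ has probability at most $e^{-t^2/2}$.
3. Fix a space of linear forms in $X$ of dimension at most $a$, and let $\epsilon,\beta\in(0,1)$. With at least $C\epsilon^{-2}(a+\log\frac1\beta)$ samples, with probability at least $1-\beta$, all $Y,Z$ in the space satisfy
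$$|\widehat{\operatorname{Cov}}(Y,Z)-\operatorname{Cov}(Y,Z)|\le\epsilon\sqrt{\operatorname{Var}Y\operatorname{Var}Z}.$$

*Proof.* The identities in part 1 follow from $\Theta\Sigma=I$. Since $|\theta_{ij}|\le1$, Gershgorin's theorem gives $\Theta\preceq sI$. For part 3, apply part 2 to an orthonormal basis of the space. ∎

### 4.2 Properties of the Candidate Family

**Lemma 2.** Every partition of $N[i]$ into at least two parts has two parts $A,B$ with $\rho(A,B)\ge2\tau$.

*Proof.* Let the parts be $B_0,\dots,B_q$, with $i\in B_0$ and $1\le q\le d$. Put $Y_k=\sum_{j\in B_k}\theta_{ij}X_j$, so that $\eta_i=\sum_kY_k$. Let $\sigma_k$ be the standard deviation of $Y_k$, and let $\sigma=\max_{k\ge1}\sigma_k$.

For $k\ge1$ and $j\in B_k$, we have $\operatorname{Cov}(\eta_j,Y_k)=\theta_{ij}$. Cauchy–Schwarz therefore gives $\sigma\ge\kappa$.

Suppose that all pairs of parts have canonical correlation below $2\tau$. For $k\ge1$ we have $\operatorname{Cov}(\eta_i,Y_k)=0$, and so $\sigma_k\le2\tau\sum_{l\ne k}\sigma_l$. Hence
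$$\sigma\le2\tau(\sigma_0+d\sigma)\le2\tau\sigma_0+\sigma/3,$$
that is, $\sigma\le3\tau\sigma_0$. Next,
$$1=\operatorname{Cov}(\eta_i,Y_0)\ge\sigma_0^2-2\tau d\sigma_0\sigma\ge(1-6d\tau^2)\sigma_0^2\ge\tfrac56\sigma_0^2.$$
Thus $\sigma_0<2$ and $\sigma<6\tau\le\kappa$, a contradiction. ∎

**Lemma 3.** With probability at least $1-\delta$, every $N[i]$ is built from singletons by at most $d$ merges, each having $\hat\rho\ge1.8\tau$. In particular, $N[i]\in\mathcal F$ for all $i$.

*Proof.* Start from the partition of $N[i]$ into singletons and apply Lemma 2 repeatedly. This gives a deterministic sequence of at most $d$ merges. Each is witnessed by two fixed linear forms with correlation at least $2\tau$.

Apply Lemma 1(3) to each of these at most $pd$ pairs, with $a=2$, $\epsilon=\tau/10$ and $\beta=\delta/(pd)$. Each empirical correlation is then at least $(2\tau-\epsilon)/(1+\epsilon)\ge1.8\tau$. ∎

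We next bound the size of $\mathcal F$. The main theorem uses the following lemma with $\Gamma=\Sigma$, in which case every set is regular. The general form is needed for outlying eigenvalues.

**Lemma 4.** Assume that $d\le\log(p/\delta)$. Let $\alpha\ge1$, and let $\Gamma\preceq\Sigma$ be a fixed matrix with $I/s\preceq\Gamma\preceq\alpha I$. Call a set $U$ *regular* if
$$\log\det\Sigma_U-\log\det\Gamma_U\le\tau/50.$$
Put $D=(16s^2\alpha/\tau)^2$ and $K=2(2sD^2)^s=(\alpha/\tau)^{O(d)}$. With probability at least $1-\delta$, the family $\mathcal F$ contains at most $2pK$ regular sets.

*Proof.* A union bound ruling out all spurious merges would cost an extra factor of $d$ in samples, so we count them instead. Consider the graph of large entries of $\Gamma$. Each additional connected component of a set has about $p$ possible locations. A rotation argument shows that it also lowers our bound on the probability of belonging to $\mathcal F$ by a factor of $p/\delta$. The details are in Appendix B. ∎

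### 4.3 Bounding the Expected Risk

Let $\theta^i$ be the $i$-th column of $\Theta$, and put $\Delta^i=b^i-\theta^i$.

**Lemma 5.** With probability at least $1-\delta$, the following holds for every family $\mathcal F$ of sets of size at most $s$ that contains all the $N[i]$. The vectors in step 2 of Algorithm 2 satisfy
$$(\Delta^i)^\top\Sigma\Delta^i\le\kappa/50\quad\text{for all }i.$$

*Proof.* This is the standard analysis of best subset regression. Let $\mathbf X$ be the $n\times p$ data matrix, and let $\boldsymbol\eta=\mathbf X\theta^i$. The vector $\Delta^i$ is supported on a set $T\not\ni i$ with $|T|\le2d$. Let $P_T$ be the orthogonal projection onto the span of the columns indexed by $T$.

Since $\theta^i$ is feasible in step 2, we have $\|\boldsymbol\eta+\mathbf X\Delta^i\|^2\le\|\boldsymbol\eta\|^2$. Expanding gives
$$\|\mathbf X\Delta^i\|\le2\|P_T\boldsymbol\eta\|.$$

For fixed $(i,T)$, the vector $\boldsymbol\eta$ is standard Gaussian and independent of $P_T$. Apply Lemma 1(2,3) with a union bound over at most $p^{2d+1}$ pairs $(i,T)$. With probability at least $1-\delta$, all of them satisfy
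$$\|P_T\boldsymbol\eta\|^2\le Cd\log\frac p\delta\qquad\text{and}\qquad\hat\Sigma_T\succeq\tfrac12\Sigma_T.$$
Hence $(\Delta^i)^\top\Sigma\Delta^i\le8Cd\tau^2/C_0$. The claim follows for large $C_0$, because $d\tau^2\le\kappa/36$. ∎

### 4.4 Graph Recovery and Sample Complexity

**An entrywise bound.** A risk of order $\kappa$, rather than $\kappa^2$, is enough because the bias of $\hat r_{ij}$ is a product of two errors.

**Lemma 6.** Condition on the first batch, and suppose that the conclusion of Lemma 5 holds. With probability at least $1-\delta$, we have $|\hat r_{ij}-\theta_{ij}|<\kappa/2$ for all $i\ne j$.

*Proof.* Put $\epsilon=\kappa/50$. Since $\Sigma\theta^i=e_i$, all $i,j$ satisfy
$$(b^i)^\top\Sigma b^j=b^j_i+b^i_j-\theta_{ij}+(\Delta^i)^\top\Sigma\Delta^j. \tag{3}$$
The last term has magnitude at most $\epsilon$. Taking $j=i$ shows that $(b^i)^\top\Sigma b^i\in[1,1+\epsilon]$. Also $|\Delta^i_j|=|(\theta^j)^\top\Sigma\Delta^i|\le\sqrt\epsilon$, so $|b^i_j|\le2$.

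By Lemma 1(3) for the second batch, with probability at least $1-\delta$, every $c_{ij}$ is within $\epsilon$ of the left side of (3). Then $|c_{ii}-1|\le2\epsilon$. The numerator of $\hat r_{ij}$ is therefore within $10\epsilon$ of $\theta_{ij}$, and its denominator is within $2\epsilon$ of $1$. It follows that
$$|\hat r_{ij}-\theta_{ij}|\le\frac{12\epsilon}{1-2\epsilon}<\frac\kappa2.\qquad∎$$

**Recovering the graph.** We can now state the main result.

**Theorem 7.** For every Gaussian graphical model with degree at most $d$ and normalized edge strength at least $\kappa$, Algorithm 2 uses
$$m=O\Big(\Big(d^2+\frac1{\kappa^2}\Big)\log\frac p\delta\Big)$$
samples, and the following hold with probability at least $1-\delta$.

1. It returns $G$.
2. If $d\le\log(p/\delta)$, its runtime is $O(mp^2)+p^2(\alpha_1/\tau)^{O(d)}$.
3. A randomized implementation also returns $G$. If $d\le\log(p/\delta)$, its expected runtime over its internal randomness is
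$$O(mp^2)+m\,p^{2-\tau/4}\,(\alpha_1/\tau)^{O(d)}\log^2\frac p\delta.$$

All hidden constants are absolute, and neither implementation is given $\alpha_1$.

*Proof.* Use $\delta/5$ in place of $\delta$ throughout. Part 1 follows from Lemmas 3, 5 and 6.

Algorithm 1 takes time $O(s^3|\mathcal F|^2)$, with duplicates removed by radix sort. Step 2 of Algorithm 2 takes time $O(s^3|\mathcal F|)$, by inverting each $\hat\Sigma_U$ once. Forming the covariances and the $c_{ij}$ takes time $O(mp^2)$, since $m\ge s^2$. Lemma 4 with $\Gamma=\Sigma$ and $\alpha=\alpha_1$ gives $|\mathcal F|\le2pK$, which proves part 2.

Part 3 replaces the search over pairs by locality-sensitive hashing, and is proved in Appendix C. ∎

The condition $d\le\log(p/\delta)$ is mild, since for larger $d$ the factor $d^{O(d)}$ in the runtime is already superpolynomial. When $\kappa d=O(1)$, the sample bound matches the lower bound of Wang et al. [2010].

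**Corollary 8.** Given the parameters of (1), with $\lambda=\Omega(1)$ as in Chaturvedi and Scarlett [2020], the number of samples in (2) suffices.

*Proof.* We work in the original scaling. Let $r_{ij}=\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}}$ for $i\ne j$, and let $r_{ii}=0$. The symmetric matrix $[r_{ij}]$ is similar to the matrix with zero diagonal and off-diagonal entries $\theta_{ij}/\theta_{ii}$. Its spectral norm is therefore at most $\lambda$. Writing $d_i$ for the degree of $i$, we obtain
$$d_i\kappa^2\le\sum_jr_{ij}^2\le\lambda^2.$$
Since $1/\theta_{jj}\le\nu_{\max}$, we also have
$$d_i\kappa\le\sum_{j\ne i}\frac{|\theta_{ij}|}{\theta_{ii}}\sqrt{\frac{\theta_{ii}}{\theta_{jj}}}\le\lambda\sqrt{\nu_{\max}\theta_{\max}}.$$
Apply Theorem 7 with the smaller degree bound. The term $\kappa^{-2}$ is absorbed because $\lambda=\Omega(1)$, $\kappa\le1$ and $\nu_{\max}\theta_{\max}\ge1$. ∎

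**Runtime.** Fix $d$, $\kappa$ and $\delta$, so that $m=O(\log p)$. For a small absolute constant $c>0$, part 3 gives expected runtime $O(mp^2)$ whenever $\alpha_1\le p^{c\tau/d}$. Part 2 gives runtime $p^{O(1)}$, with exponent independent of $d$, whenever $\alpha_1\le p^{O(1/d)}$.

**Outlying eigenvalues.** A strong common factor can make $\alpha_1$ of order $p$. A few such factors can be handled by conditioning on a small set of variables.

**Theorem 9.** Suppose that we are also given $h\ge1$, $\alpha\ge\max\{1,\alpha_{h+1}\}$ and $\chi\ge\max_i\theta_{ii}\Sigma_{ii}$. (The choice $\chi=\nu_{\max}\theta_{\max}$ is always valid.) For a large absolute constant $C_1$, put
$$J=\Big\lceil C_1\Big(\frac h\tau\log\frac{\chi h}\tau+\log\frac1\delta\Big)\Big\rceil.$$
Then $G$ can be recovered with probability at least $1-\delta$ from
$$m=O\big(\tau^{-2}J\,(J+\log(p/\delta))\big)$$
samples, in time $O(mp^2)+p^2J^3(\alpha/\tau)^{O(d)}$.

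*Proof.* If the candidate family grows too large, Lemma 4 shows that at least half its members are irregular. Conditioning on an irregular set increases a bounded log-determinant potential, so this cannot happen often. The details are in Appendix D. ∎

For fixed $d,\kappa,h,\delta$, this is $O(\log(2\chi)\log(p\chi))$ samples. The bulk parameter $\alpha$, which multiplies the sample bound of the rescaled Lasso, appears only in the runtime.

## 5 Conclusion

Merging by canonical correlation recovers a sparse Gaussian graphical model from $O((d^2+\kappa^{-2})\log p)$ samples, however ill-conditioned it is. For fixed $d$ and $\kappa$, it keeps the runtime $O(mp^2)$ for condition numbers up to a power of $p$.

We have not obtained fixed polynomial time with $O(\log p)$ samples for all bounded-degree models. The remaining case has many eigenvalues above $p^{O(1/d)}$, where the candidate family can be large.

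# Supplementary Material

## A Comparison of Runtimes

The table takes $d,\kappa,\lambda,\delta$ to be fixed.

| Method | Samples | Runtime |
|---|---|---|
| Chaturvedi and Scarlett [2020] | $O((\nu_{\max}\theta_{\max})^2\log^3p)$ | $O(mp^2)$ |
| $\ell_1$ and greedy methods, general models | $\log p$ times a polynomial in conditioning parameters | $p^{O(1)}$ |
| Misra et al. [2020] | $O(\log p)$ | $\tilde O(p^{2d+1})$ |
| Kelner et al. [2020], general models | $O(\log p)$ | $\tilde O(p^{d+1})$ |
| Theorem 7(2) | $O(\log p)$ | $O(mp^2+p^2\alpha_1^{O(d)})$ |
| Theorem 7(3), for $\alpha_1\le p^{c\tau/d}$ | $O(\log p)$ | $O(mp^2)$ expected |

For any covariance, Algorithm 1 examines $O(s^2p^s)$ pairs of sets, since their sizes sum to at most $s$. Its exponent therefore never exceeds $d+1$.

## B Proof of Lemma 4 (Size of the Candidate Family)

**Step 1: Counting sets.** Let $H$ be the graph joining $a\ne b$ when $|\Gamma_{ab}|>\zeta$, where $\zeta=\tau/(16s^2)$. Since $\sum_b\Gamma_{ab}^2\le\alpha^2$, every degree in $H$ is at most $D$.

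A connected set of size $a$ is the vertex set of a walk of length $2(a-1)$, so there are at most $pD^{2a}$ such sets. Summing over the sizes of the components, the number of sets of size $u$ that induce exactly $c$ components is at most
$$\binom{u-1}{c-1}p^cD^{2u}. \tag{4}$$
In particular, at most $pK$ sets of size at most $s$ are connected.

Now fix a regular set $U$ of size $u\le s$ with $c\ge2$ components. We will prove that
$$\mathbb P(U\in\mathcal F)\le s^u(\delta/p)^{c-1}. \tag{5}$$
The event $U\in\mathcal F$ depends only on the data columns indexed by $U$.

**Step 2: Independent components.** Let $\Sigma^0$ be obtained from $\Gamma_U$ by setting to zero the entries between different components. Let $\mathbb P_0$ be the law of $n$ independent samples from $\mathcal N(0,\Sigma^0)$.

We first bound the probability that a uniformly random $a$-dimensional subspace of $\mathbb R^n$ has canonical correlation at least $\tau$ with a fixed $b$-dimensional subspace, where $a+b\le s$. Represent the random subspace as the range of an $n\times a$ standard Gaussian matrix $W$. Its projection onto the fixed subspace is a $b\times a$ standard Gaussian matrix.

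Put $t=\tau\sqrt n/4$. The assumption $d\le\log(p/\delta)$ ensures that $\sqrt a+\sqrt b\le t$. By Lemma 1(2), except with probability
$$q=2e^{-n\tau^2/32},$$
the projected matrix has norm at most $2t$, and the least singular value of $W$ is at least $\sqrt n-2t$. The canonical correlation is then at most $2t/(\sqrt n-2t)<\tau$.

If $U\in\mathcal F$, there is a rooted binary tree with leaf set $U$ in which every merge passes the test $\hat\rho\ge\tau$. There are $(2u-3)!!\le s^u$ rooted binary trees on these leaves. Fix one, and order its merges from the leaves upward.

We maintain a partition of $U$ into *clusters*, which are initially its $c$ components. When $A$ and $B$ are merged, we unite the clusters containing them. By induction, each set formed so far lies within one cluster. Exactly $c-1$ merges unite distinct clusters, and we call these *bridges*. The clusters and bridges depend on the tree but not on the data.

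Consider a bridge $(A,B)$, and let $Q$ be the cluster containing $A$ just before it. Multiply the data columns indexed by $Q$ by one independent, uniformly random orthogonal $n\times n$ matrix. This has three properties:

- It preserves $\mathbb P_0$, because $Q$ is a union of components.
- It preserves the outcome of every earlier bridge, because each involves columns lying entirely inside or entirely outside $Q$.
- Conditional on the original data, it makes the span of the columns in $A$ uniformly random, while fixing the span of those in $B$.

Hence, conditional on all earlier bridges passing, this bridge passes with probability at most $q$. Multiplying over bridges and summing over trees gives
$$\mathbb P_0(U\in\mathcal F)\le s^uq^{c-1}. \tag{6}$$

**Step 3: Change of measure.** Write $(\Sigma^0)^{-1/2}\Sigma_U(\Sigma^0)^{-1/2}=I+E$, where $E=E_1+E_2$ and
$$E_1=(\Sigma^0)^{-1/2}(\Gamma_U-\Sigma^0)(\Sigma^0)^{-1/2},\qquad E_2=(\Sigma^0)^{-1/2}(\Sigma_U-\Gamma_U)(\Sigma^0)^{-1/2}.$$

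Since $\Sigma^0\succeq I/s$, we have $\|E_1\|_F\le s^2\zeta=\tau/16$. In particular, $\Gamma_U\preceq2\Sigma^0$.

The matrix $M=\Gamma_U^{-1/2}(\Sigma_U-\Gamma_U)\Gamma_U^{-1/2}$ is positive semidefinite. Regularity therefore gives $\operatorname{tr}M\le\det(I+M)-1\le e^{\tau/50}-1$. As $E_2\succeq0$, it follows that
$$\|E_2\|_F\le\operatorname{tr}E_2\le2\operatorname{tr}M\le\tau/16.$$

Thus $\|E\|_F\le\tau/8$. Diagonalizing $E$ and evaluating the one-dimensional Gaussian integrals yields
$$\mathbb E_0\Big[\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\Big]=\det(I-E^2)^{-n/2}\le e^{n\|E\|_F^2}\le e^{n\tau^2/64}.$$
By Cauchy–Schwarz, (6) and $c\ge2$,
$$\mathbb P(U\in\mathcal F)^2\le s^u\big(2e^{-n\tau^2/64}\big)^{c-1}.$$
For large $C_0$, this implies (5).

**Step 4: Conclusion.** By (4) and (5), the expected number of disconnected regular sets in $\mathcal F$ is at most
$$\delta p\sum_{u\le s}(2sD^2)^u\le\delta pK.$$
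By Markov's inequality, their number is at most $pK$ with probability at least $1-\delta$. Adding the connected sets proves the lemma. ∎

## C Proof of Theorem 7(3) (Faster Merging)

We use locality-sensitive hashing [Indyk and Motwani, 1998] with random hyperplanes [Charikar, 2002]. Two unit vectors with inner product $x$ lie on the same side of a uniformly random hyperplane through the origin with probability
$$g(x)=\frac12+\frac{\arcsin x}\pi.$$

This implementation stores the first batch of data. For each set found so far, construct a $(\tau/10)$-net of the unit sphere in the span of its data columns. A normalized grid gives a net of size at most $N_0=(1/\tau)^{O(d)}$. At level $u$, let $M$ be the total number of net vectors of the smaller sets, and put
$$\ell=\Big\lceil\frac{\log M}{\log(1/g(\tau))}\Big\rceil.$$

For each $1\le a<u$, repeat the following $\lceil2^{s+1}M^{1-\tau/4}\log(pd/\delta)\rceil$ times.

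1. Color each node red or blue, independently and uniformly.
2. Take the all-red sets of size $a$ and the all-blue sets of size $u-a$. Hash their net vectors by their sides of $\ell$ independent random hyperplanes.
3. For each red–blue collision, merge the corresponding sets if $\hat\rho\ge\tau$.

The result is a subfamily of $\mathcal F$. Fix data for which the conclusion of Lemma 3 holds.

**Correctness.** Each merge in Lemma 3 has a pair of net vectors with inner product at least $1.6\tau$. Since $(\log g)'\ge1/\pi$ and $g(\tau)\ge1/2$,
$$\frac{\log(1/g(1.6\tau))}{\log(1/g(\tau))}\le1-\frac{0.6\tau}{\pi\log2}\le1-\frac\tau4.$$
Once both parts of the merge have been found, one repetition finds it with probability at least
$$2^{-s}g(1.6\tau)^\ell\ge2^{-s-1}M^{-1+\tau/4}.$$
By a union bound over at most $pd$ merges, all the $N[i]$ are found with probability at least $1-\delta$. Lemmas 5 and 6 then apply.

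**Runtime.** Suppose also that $|\mathcal F|\le2pK$, so that $M\le2pKN_0$. In one repetition, hashing costs $O(Mn\log M)$.

Pairs of sets with $\hat\rho<\tau$ produce at most $M^2g(\tau)^\ell\le M$ collisions in expectation. Every other red–blue pair has its union in $\mathcal F$, so these pairs produce at most $2^s|\mathcal F|N_0^2$ collisions. Each collision costs $O(s^3)$.

Multiplying by the number of repetitions and the at most $s^2$ choices of $(u,a)$ gives expected time
$$m\,p^{2-\tau/4}(\alpha_1/\tau)^{O(d)}\log^2(p/\delta).$$
This also covers the construction of the nets and step 2 of Algorithm 2. The remaining steps take time $O(mp^2)$. ∎

## D Proof of Theorem 9 (Outlying Eigenvalues)

The argument is in the spirit of conditioning to reduce global correlation [Barak et al., 2011].

**The procedure.** For $A\subseteq[p]$, the conditional law of $X_{A^c}$ given $X_A$ has precision matrix $\Theta_{A^c}$. Its graph is $G[A^c]$, and its covariance is the Schur complement $\Sigma/A$.

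We can simulate $n$ centered samples of this model from $n+|A|$ fresh samples of $X$. To do so, express the columns in $A^c$ in an orthonormal basis of the orthogonal complement of the columns in $A$.

Define $n$ using $\delta'=\delta e^{-d}/(20J)$ in place of $\delta$, so that Lemma 4 applies. Let $K$ be as in that lemma. Start with $A=\emptyset$ and perform at most $J$ rounds, each with fresh samples:

1. Run Algorithm 1 on the conditional model, checking the size of the family after each level.
2. If the size reaches $4pK$, add the nodes of a uniformly random member of the current family to $A$, and start the next round.
3. Otherwise, complete Algorithm 2 to estimate $G[A^c]$, and stop.

By a union bound, the failure events of Lemmas 3–6 over all rounds have total probability at most $\delta/5$.

**Termination.** Let $\tilde\Sigma$ be obtained from $\Sigma$ by lowering each eigenvalue above $\alpha$ to $\alpha$. Then $I/s\preceq\tilde\Sigma\preceq\alpha I$. The matrix $L=\Sigma-\tilde\Sigma$ is positive semidefinite, with rank at most $h$ and diagonal entries at most $\chi$.

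In each round, we use Lemma 4 with $\Gamma=\tilde\Sigma/A$. This is permitted because Schur complements preserve the semidefinite order, which gives $\Gamma\preceq\Sigma/A$ and $I/s\preceq\Gamma\preceq\alpha I$.

Define the potential
$$\Psi(A)=\log\det\Sigma_A-\log\det\tilde\Sigma_A,\qquad\Psi(\emptyset)=0.$$
For $U\subseteq A^c$, the Schur determinant formula gives
$$\Psi(A\cup U)-\Psi(A)=\log\det(\Sigma/A)_U-\log\det\Gamma_U\ge0.$$
This increment exceeds $\tau/50$ when $U$ is irregular. On the other hand, $|A|\le sJ$ throughout, so
$$\Psi(A)=\log\det(I+\tilde\Sigma_A^{-1}L_A)\le h\log(1+s^2\chi J).$$
The number of irregular choices is therefore at most $50h\tau^{-1}\log(1+s^2\chi J)$. Since $s\le1/\tau$, this is less than $J/4$ for large $C_1$.

Let $Z_t=0$ if round $t$ takes place, the conclusion of Lemma 4 holds in it, and a regular set is added to $A$. Otherwise let $Z_t=1$. When that conclusion holds, at most $2pK$ of the at least $4pK$ available sets are regular. Hence $\mathbb P(Z_t=1\mid\text{past})\ge1/2$.

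By the Azuma–Hoeffding inequality, $\sum_{t\le J}Z_t\ge J/4$ except with probability $e^{-J/8}\le\delta/5$. If all $J$ rounds overflowed and Lemma 4 never failed, this sum would count irregular choices, which is a contradiction. So the procedure stops and returns $G[A^c]$, except with probability $2\delta/5$.

**Edges meeting $A$.** Let $U_j=N[j]\cup A$. Since $U_j\supseteq N[j]$, row $j$ of $(\Sigma_{U_j})^{-1}$ equals row $j$ of $\Theta$ restricted to $U_j$. All diagonal entries of $(\Sigma_{U_j})^{-1}$ are at most $1$, because it is a Schur complement of $\Theta$. After normalization to unit diagonal, its $(j,a)$ entry is therefore zero for a non-edge, and at least $\kappa$ in magnitude for an edge.

Draw one more batch of $C\kappa^{-2}(sJ+\log(p/\delta))$ samples. Given $A$, the sets $U_j$ are deterministic. By Lemma 1(3), with probability at least $1-\delta/5$, all $j$ satisfy
$$(1-\epsilon)\Sigma_{U_j}\preceq\hat\Sigma_{U_j}\preceq(1+\epsilon)\Sigma_{U_j},\qquad\epsilon=\kappa/20.$$
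The inverses then agree within factors $1\pm2\epsilon$. Their normalized entries differ by at most $4\epsilon/(1-2\epsilon)<\kappa/2$. Thresholding at $\kappa/2$ thus recovers $N[j]$ whenever $U_j$ is known.

For $j\notin A$, the set $U_j$ is known from $G[A^c]$, so we recover all edges between $A^c$ and $A$. These edges determine $U_j$ for each $j\in A$, and we then recover the edges within $A$.

**Cost.** The rounds use at most $2J(n+sJ)$ samples, where $n=O(\tau^{-2}(d+\log(pJ/\delta)))$. Since $s\le1/\tau\le J$, the total including the last batch is $O(\tau^{-2}J(J+\log(p/\delta)))$.

The conditional sample covariances are rescaled Schur complements of Gram matrices, and take total time $O(mp^2)$. Merging takes time $O(s^3(pK)^2)$ per round, and the last step takes time $O(p(sJ)^3)$. These sum to the stated runtime. ∎
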